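# Minimum *k* Arborescences with Bandwidth Constraints by Spanning Tree Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a digraph with $n$ vertices, $m$ arcs, a source $r$, real arc weights and positive integer bandwidths. Cai, Deng and Wang showed that an optimal choice of arcs for $k$ $r$-arborescences within the bandwidths can be computed in $O(k^2m^2n^3)$ time and split into arborescences in $O((kn)^3)$ time. We give a short, self-contained proof that uses only exchanges of edges in spanning trees. With unit-cost arithmetic, it yields the bound $O(k^2m^2n^2)$ for the whole task.

**Key Words.** Digraph, Arborescence, Minimum spanning tree, Edge exchange, Primal-dual algorithm.

## 1. Introduction

Throughout, $G=(V,A)$ is a loopless digraph with $n\ge2$ vertices and $m$ arcs, possibly parallel, and $r$ is a vertex that no arc enters. Directions are ignored when we speak of spanning trees. An *$r$-arborescence* is a spanning tree whose arcs all point away from $r$.

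Each arc $a$ has a real weight $w(a)$ and a positive integer bandwidth $b(a)$. The problem of *minimum $k$ $r$-arborescences with bandwidth constraints* asks for $k$ $r$-arborescences of least total weight such that each arc $a$ lies in at most $b(a)$ of them, or for a report that none exist. Repeated arborescences are allowed.

Cai, Deng and Wang [4] studied this problem as a model of group multicast. Their main theorem finds the optimal arc multiplicities in $O(k^2m^2n^3)$ time, by adapting Frank's weighted matroid intersection algorithm [8] to polymatroids. They then extract the arborescences in $O((kn)^3)$ time by Lovász's method [11]. For unit bandwidths, much faster and more elaborate algorithms are due to Gabow [10] and Zhou [14] and, with randomization and polynomially bounded integer weights, to Fleischmann, Saranurak, Wang and Zhou [7].

Our aim is a simple proof. We replace both algorithms of [4] and solve the whole problem deterministically in $O(k^2m^2n^2)$ time, counting each addition, subtraction or comparison as one step. No theorem on matroids, flows, polyhedra or arborescence packing is used.

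The main device is to store a separate minimum spanning tree for each label of a search. Each of these trees comes from an earlier one by a single exchange, so we never have to prove that a path of exchanges can be performed simultaneously. To our knowledge, this treatment of the weighted problem (Lemma 3) is new.

The other ingredients have precedents. The relaxation to spanning trees with prescribed total indegrees goes back to Edmonds [6]. Minimum bases with color constraints were studied by Brezovec, Cornuéjols and Glover [3]. Our cost shifts are those of the Hungarian method, as in [8] and in the vertex prices of [14]. Single exchanges also drive push-relabel and auction algorithms [9], [13], and the invariance of connectivity along a chain of exchanges appears in the proof of the tree packing theorem in [5]. The idea of converting trees into arborescences by symmetric exchanges is taken from [7].

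Section 2 reformulates the problem and states the optimization algorithm, and Section 3 proves it correct. Section 4 turns its output into arborescences. Section 5 compares the proof with earlier ones.

## 2. Algorithms

We may assume that $b(a)\le k$ for every arc. We may also assume that $G$ has a spanning tree, since otherwise the problem is infeasible. Thus $m\ge n-1$. For a spanning tree $T$ and an edge $e$, write $T[e]$ for the path in $T$ between the ends of $e$.

Call a family of $k$ spanning trees *balanced* if, counting with multiplicity, exactly $k$ of their arcs enter each vertex $v\ne r$ and none enters $r$. Any $k$ $r$-arborescences are balanced. Conversely, Section 4 shows that the arcs of a balanced family can be regrouped into $k$ $r$-arborescences. So we look for a lightest balanced family that obeys the bandwidths.

We encode such a family as one spanning tree of an undirected graph $H$. Each edge of $H$ has a cost and a color, the set of colors being $C=A\cup(V\setminus\{r\})$. The graph consists of the following *pieces*:

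- $k$ copies of $G$, in which each copy of an arc $a$ has color $a$ and cost $w(a)$;
- for each arc $a=uv$, a set of $b(a)$ *switches*, each consisting of two parallel edges of cost $0$, one colored $a$ and the other colored $v$.

Choose one vertex in each piece and identify the chosen vertices. A spanning tree of $H$ is then just a choice of a spanning tree in every piece. (The copies follow the usual reduction of matroid union to intersection [12], and the switches imitate the removal of capacities from a network [1].)

Give the colors the *quotas* $q(a)=b(a)$ and $q(v)=k$, and write $q(L)=\sum_{i\in L}q(i)$. The graph $H$ has at most $3km$ edges and at most $2m$ colors. Each of its spanning trees has $k(n-1)+\sum_a b(a)=q(C)$ edges. Let $d_T(i)$ be the number of edges of color $i$ in a spanning tree $T$, and call $T$ *exact* if $d_T=q$. Since the totals agree, a tree that is not exact has some color below its quota.

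**LEMMA 1.** *A family of $k$ spanning trees of $G$, placed in the $k$ copies, extends to an exact tree if and only if it is balanced and obeys the bandwidths. The cost of the extension is the weight of the family.*

PROOF. Let $x(a)$ of the trees contain $a$. Color $a$ meets its quota precisely when $x(a)$ of the $b(a)$ switches of $a$ take the color of the head of $a$. This can be arranged if and only if $x(a)\le b(a)$. Once it is arranged for all arcs, the number of edges of color $v$ is the sum of $x(a)$ over the arcs entering $v$. The switches cost nothing. □

It remains to find a cheapest exact tree. The algorithm shifts the costs $c$ of whole color classes until some minimum spanning tree is exact. It keeps a set $L$ of labeled colors and a spanning tree $T_i$ for each $i\in L$.

A *candidate* is a pair of edges $(e,f)$ such that $e$ has a color $i\in L$, the color of $f$ is outside $L$, and $f$ lies on $T_i[e]$. Its *slack* is $c(e)-c(f)$.

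**Algorithm A**

*Step 0.* Let $T$ consist of a minimum spanning tree in each copy of $G$ and the arc-colored edge of each switch.

*Step 1.* If $T$ is exact, return it. Otherwise begin a new *phase*: choose a color $s$ with $d_T(s)<q(s)$, and set $L=\{s\}$ and $T_s=T$.

*Step 2.* If there is no candidate, report that no exact tree exists and stop. Otherwise choose a candidate $(e,f)$ of least slack $\theta$. Let $i$ and $j$ be the colors of $e$ and $f$.

*Step 3.* Subtract $\theta$ from the cost of every edge whose color is in $L$. Then set $T_j=T_i+e-f$ and add $j$ to $L$. If $d_T(j)>q(j)$, replace $T$ by $T_j$ and go to Step 1. Otherwise go to Step 2.

## 3. Proof for Algorithm A

In this section, *minimum* means cheapest among all spanning trees of $H$ for the current costs. Say that $T$ *supports* an edge $e$ if no edge of $T[e]$ costs more than $e$. We first recall two elementary facts.

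**LEMMA 2.** *Let $T$ be a spanning tree.*

(1) *$T$ is minimum if and only if it supports every edge.*

(2) *If $T$ supports $e\notin T$, and $f\in T[e]$ has $c(f)=c(e)$, then $T$ and $T+e-f$ support the same edges.*

PROOF. (1) An unsupported edge can replace a costlier edge of $T$. Conversely, suppose that $T$ supports every edge. For each $\lambda$, the edges of cost at most $\lambda$ then have the same components in $T$ as in $H$, so no spanning tree has more such edges than $T$. Hence, for each $t$, the $t$th cheapest edge of $T$ costs no more than that of any other spanning tree.

(2) Both $e$ and $f$ have the largest cost on the cycle of $T+e$. In any walk, either one can therefore be replaced by the rest of this cycle without raising the largest cost on the walk. □

**LEMMA 3.** *Whenever Step 2 is reached,*

(a) *every $T_i$ with $i\in L$ is minimum, and*

(b) *$c(e)=c(f)$ for every pair $(e,f)$ already chosen in the current phase.*

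*Moreover, if $\theta\ge0$ is at most the slack of every candidate, then* (a) *and* (b) *remain true after $\theta$ is subtracted from the costs of all edges with colors in $L$.*

PROOF. We first deduce the last assertion from (a) and (b). Both edges of a chosen pair have colors in $L$, so (b) persists.

Let $i\in L$, let $e$ be an edge whose color is $i$ or is outside $L$, and let $f\in T_i[e]$. Before the subtraction, $c(e)-c(f)\ge0$ by (a). This difference decreases only if $(e,f)$ is a candidate, and then it stays nonnegative by the bound on $\theta$. Thus, for the new costs,

$$T_i\text{ supports every edge whose color is } i \text{ or is outside } L. \tag{$*$}$$

Each $T_j$ with $j\ne s$ was formed from an earlier tree $T_i$ as $T_i+e-f$, where $e$ has color $i$. By $(*)$, (b) and Lemma 2(2), the trees $T_i$ and $T_j$ support the same edges. Hence all the stored trees support the same edges. By $(*)$, every edge is supported by one of them, and therefore by all. Lemma 2(1) now gives (a).

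It remains to prove (a) and (b), which we do by induction. The tree of Step 0 is minimum, and both statements hold at the start of a phase if $T$ is minimum. In Step 3 we have $\theta\ge0$ by (a), so the subtraction preserves both. It also makes $c(e)=c(f)$ for the new pair. Thus $T_j$ costs the same as $T_i$ and is minimum too. □

**LEMMA 4.** *If Algorithm A stops in Step 1, then $T$ is a cheapest exact tree for the original costs. If it stops in Step 2, then no exact tree exists.*

PROOF. In the first case $T$ is exact and minimum. Each subtraction lowered the cost of every exact tree by the same amount $\theta q(L)$, which proves the claim.

In the second case there is no candidate, so Lemma 3 applies to arbitrarily large $\theta$. Since $T=T_s$ stays minimum, no spanning tree has more edges with colors in $L$ than $T$ has. But $d_T(i)\le q(i)$ for all $i\in L$, because the phase has not ended, and $d_T(s)<q(s)$. So every spanning tree has fewer than $q(L)$ such edges. □

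**THEOREM 1.** *In $O(k^2m^2n^2)$ time, Algorithm A finds a cheapest exact tree or correctly reports that there is none.*

PROOF. By Lemma 4, only the time bound is left. Passing from $T_i$ to $T_j$ gains an edge of color $i$ and loses one of color $j$. By induction, for $j\ne s$, the color counts of $T_j$ are those of $T$ with one more $s$ and one fewer $j$. Each completed phase therefore lowers the shortage
$$\sum_{i\in C}\max\{0,\;q(i)-d_T(i)\}$$
by one. The shortage starts at $k(n-1)$, so there are at most $k(n-1)$ phases.

Since $L$ grows, each phase executes Steps 2 and 3 at most $2m$ times. Store the trees piece by piece. A path $T_i[e]$ lies in the piece containing $e$ and is found in $O(n)$ time, so Step 2 can list all candidates from scratch in $O(kmn)$ time. The same bound covers each of the other steps. The product of these three bounds is $O(k^2m^2n^2)$. □

## 4. Algorithm of Decomposition

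We now regroup a balanced family into arborescences, treating copies of an arc in different trees as distinct arcs. Fleischmann et al. [7, Theorem 1.5] showed that this can be done by symmetric exchanges, in $O(kn\log^2n)$ time. We give a direct argument with a weaker bound, for which we claim no priority. It removes one vertex at a time by splitting off, a technique applied to arborescence packing in [2].

**LEMMA 5.** *Let $F$ and $F'$ be edge-disjoint spanning trees, and let $v$ be a leaf of $F$. Among any two edges of $F'$ at $v$ there is one, $e$, such that $F+e-f$ and $F'-e+f$ are spanning trees for some $f\in F$ not incident with $v$.*

PROOF. Let $y$ be the neighbor of $v$ in $F$. One of the two edges, say $e$ with ends $v$ and $z$, is not on the path from $v$ to $y$ in $F'$. Then $y$ and $z$ lie in different components of $F'-e$. The path from $y$ to $z$ in $F$ avoids the leaf $v$ and contains an edge $f$ joining these components. So $F'-e+f$ is a spanning tree. Since $f\in F[e]$, so is $F+e-f$. □

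An arc at $v$ is of one of two *kinds*, entering or leaving.

**Algorithm B**

*Step 0.* If $r$ is the only vertex, return $k$ empty arborescences. Otherwise choose $v\ne r$ such that fewer than $k$ arcs of the family leave $v$.

*Step 1.* While some tree $F$ has just one arc at $v$ and another tree $F'$ has two arcs at $v$ of the opposite kind, move one of these two into $F$ by the exchange of Lemma 5.

*Step 2.* Delete $v$ from every tree. If a tree contained arcs $uv$ and $vz$, give it a new arc $uz$, called a *shortcut*. Recursively regroup the resulting family into $k$ arborescences.

*Step 3.* In each arborescence that contains shortcuts, select one whose tail is nearest to $r$ and add the arc $uv$ from which it came. Then replace every shortcut by the arc $vz$ from which it came. Give each of the other arborescences one of the unused arcs entering $v$.

**THEOREM 2.** *Algorithm B partitions the arcs of a balanced family of $k$ spanning trees into $k$ $r$-arborescences in $O(k^2n^2)$ time.*

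PROOF. We use induction on $n$, the case of one vertex being trivial. The family has $k(n-1)$ arcs, and some of them leave $r$. Hence the vertex $v$ of Step 0 exists.

After an exchange in Step 1, the tree $F$ has exactly one arc of each kind at $v$, so it is never chosen again in either role. Thus there are at most $k$ exchanges.

Consider the trees when Step 1 ends. No tree has a leaving arc as its only arc at $v$, for then one of the other $k-1$ trees would hold two of the $k$ entering arcs, and Step 1 would continue. As there are fewer than $2k$ arcs at $v$, some tree has only one, which must therefore enter $v$. Since Step 1 has ended, no tree has two leaving arcs. It follows that every tree has an entering arc. So each tree has exactly one arc entering $v$ and at most one leaving it.

Step 2 thus deletes a leaf or suppresses a vertex of degree two in each tree. It leaves the other indegrees unchanged. The smaller family is therefore balanced, and the induction hypothesis applies.

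In Step 3, different shortcuts come from different arcs entering $v$, so each arborescence receives its own such arc, and every original arc is used once. If an arborescence has no shortcut, $v$ is attached to it as a leaf. Otherwise, the path from $r$ to the tail of the selected shortcut contains no shortcut, and so survives. Then $v$ is reachable from $r$, hence so are the heads of all the former shortcuts, and hence so is every vertex. Having $n-1$ arcs, the result is an $r$-arborescence.

Each exchange takes $O(kn)$ time by inspecting all the trees, as does the remaining work for $v$. The total is $O(k^2n^2)$. □

**THEOREM 3.** *For real weights and positive integer bandwidths, the problem of minimum $k$ $r$-arborescences with bandwidth constraints can be solved in $O(k^2m^2n^2)$ time with unit-cost arithmetic. This includes deciding feasibility and constructing the arborescences.*

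PROOF. By Lemma 1 and Theorem 1, we find a lightest balanced family that obeys the bandwidths, or learn that there is none. Every feasible solution is such a family, so in the latter case the problem is infeasible. In the former case, Algorithm B produces $k$ $r$-arborescences that use each arc exactly as often as the family does. They are therefore feasible and optimal. □

REMARK. The variants in [4, Remark 2] are covered as well. For integer lower bounds $0\le b'\le b$, use only $b(a)-b'(a)$ switches for $a$, and lower $q(v)$ by the sum of $b'$ over the arcs entering $v$. A negative quota means infeasibility. Otherwise Lemma 1 holds with the condition $b'\le x\le b$, and the initial shortage is at most $k(n-1)$. To require exactly one arc leaving $r$ in each arborescence, add a constant larger than $2k\sum_a|w(a)|$ to the weights of the arcs leaving $r$, and check whether the optimum uses these arcs only $k$ times in all.

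## 5. Discussions

The customary proof, on which [4] is modeled, has three layers (see [12]). Each is replaced here by something smaller.

First, it needs the matroid or polymatroid of unions of $k$ forests, together with an independence test. In [4] this requires uncrossing tight sets and computing maximum flows. Here Lemma 1 suffices, and the only test is to trace a path in a tree.

Second, it needs weighted intersection. One must show that the exchanges along a suitably chosen augmenting path can be made simultaneously, that augmentations and weight changes preserve optimality, and that a failed search proves infeasibility. For the augmentations and weight changes, [4] omits the proofs and refers to [8]. Algorithm A also solves an intersection problem, for a graphic matroid and a partition matroid, but it makes no simultaneous exchanges. It has one rule for $\theta$ where [4] has four, and Lemma 3 yields both optimality and infeasibility.

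Third, it needs Edmonds' packing theorem in constructive form, usually obtained from the submodularity of cuts and further maximum flows [11]. Since Algorithm A delivers the trees themselves, the exchange approach of [7] applies at once, and Lemma 5 is all that it requires.

Our bound does not depend on the sizes of the bandwidths. Like that of the main theorem of [4], it is polynomial in $k$ rather than in $\log k$. We do not reprove the separate observation in [4] that the associated linear program can be solved by the ellipsoid method.
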